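\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\mathcal H}

\title{The Bouncy Particle Sampler as a nested sampler:\\ a volume law for the transient regime\\ and a separation from cooling schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
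At low temperature, the Bouncy Particle Sampler spends most of its events on reflections that hold it near a level set of the potential. For convex potentials in fixed dimension this snapping is a known source of inefficiency. We show that in high dimension it makes the burn-in behave as a run of nested sampling. We work on the $N$-dimensional torus, with potentials whose level sets are those of a quasi-convex function of finitely many smooth local statistics on a lattice or another hyperfinite graph, under a condition that excludes plateaus. Such potentials can have exponentially many local minima and first-order phase transitions.

For a sufficiently low target temperature, a refreshment rate between $N^\alpha$ and $N^{1/2-\alpha}$, and a uniform start, we prove that after $k=O(N)$ refreshments the points with lower potential than the current one occupy a fraction $\exp(-k/2+o(N))$ of the torus. This law is the same for every potential in the class. Hence the sampler comes within $\gamma$ per coordinate of the global minimum, on the natural extensive scale, after $N\log(C/\gamma)$ refreshments. One burn-in also determines the log normalising constant up to $o(N)$, simultaneously over a range of temperatures. On an explicit three-spin model, the sampler at a single temperature approaches the global minimum in polynomially many events, whereas Langevin annealing needs time $\exp(cN^{1/3})$ under every cooling schedule, including adaptive ones.
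\end{abstract}

\section{Introduction}

Piecewise deterministic Markov processes (PDMPs) give continuous-time, rejection-free Monte Carlo methods. Examples are the Bouncy Particle Sampler \cite{Peters,Bouchard}, the Zig-Zag Sampler \cite{ZigZag}, the Forward Event-Chain Sampler \cite{Michel} and the Coordinate Sampler \cite{Wu}. Agrawal, Bierkens, Kamatani and Roberts \cite{ABKR} analysed their burn-in for targets proportional to $\exp(-U/\varepsilon)$, with $U$ convex, the dimension fixed and $\varepsilon\to0$. They found that the Bouncy Particle Sampler \emph{snaps}: between refreshments, it is pinned to a level set of $U$ by about $\varepsilon^{-1/2}$ reflections. The Forward Event-Chain and Coordinate Samplers avoid this and descend in $O(1)$ events. They left open how these methods perform on non-convex landscapes. We study that question for the Bouncy Particle Sampler as the dimension grows.

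High-dimensional transient limits for Metropolis algorithms were obtained in \cite{Christensen} for Gaussian targets and in \cite{Jourdain} for product targets. The PDMP scaling limits of \cite{BKR,Deligiannidis,Shiba}, surveyed in \cite{Survey}, start from stationarity. They identify the potential as a slow variable of the Bouncy Particle Sampler. Cold-start bounds for this sampler are proved in \cite{LuLuo} under strong convexity. For multimodal targets, PDMPs have been combined with an external cooling schedule \cite{Monmarche} or with tempering \cite{Sutton}. Here we use the sampler as it stands, with one target and a constant refreshment rate.

The behaviour that we find is that of Skilling's nested sampling \cite{Skilling}. In its ideal form, that method repeatedly draws a uniform point among those of lower potential than the current one. The logarithm of the remaining volume then falls at a known rate, so counting steps measures volumes and hence normalising constants. Since only level sets are used, a first-order phase transition is no obstacle to the ideal method. The analysis in \cite{Chopin} assumes exact constrained draws, and producing them in high dimension is the main practical difficulty; see \cite{Yallup} for a recent approach. A related estimator based on dissipative Hamiltonian dynamics is given in \cite{Rotskoff}.

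Our results hold on the torus as $N\to\infty$, under Assumptions~\ref{ass:model} and~\ref{ass:regime}. These require level sets built from local statistics on a hyperfinite graph, no plateaus, a low target temperature, and a refreshment rate $\rho\in[N^\alpha,N^{1/2-\alpha}]$. They place no restriction on the number of local minima and require no decay of correlations.

\begin{itemize}
\item[(i)] From a uniform start, the logarithm of the volume below the current level is $-k/2+o(N)$ after $k=O(N)$ refreshments. From any start at which the gradient is of order $\sqrt N$, the slope is again $-1/2$ after $o(N)$ refreshments (Theorem~\ref{thm:volume}).
\item[(ii)] From a uniform start, the position is spread over its sublevel set to leading exponential order (Theorem~\ref{thm:spread}), and the potential values seen during burn-in give log normalising constants up to $o(N)$ (Corollary~\ref{cor:evidence}).
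\item[(iii)] From either kind of start, the sampler comes within $\gamma N$ of the \emph{global} minimum of the extensive potential $W$ defined below after $N\log(C/\gamma)$ refreshments (Corollary~\ref{cor:descent}).
\item[(iv)] The descent cannot in general be reproduced by cooling. On an explicit model the sampler needs polynomially many events, while Langevin annealing needs time $\exp(cN^{1/3})$ under every cooling schedule. The Zig-Zag and Coordinate Samplers need exponentially many events on the same target (Theorem~\ref{thm:separation}). The sampler passes through levels that are exponentially unlikely at every temperature (Remark~\ref{rem:tempered}).
\end{itemize}

The proof is an averaging argument. Over $O(\rho^2)$ refreshments we couple the sampler to a nonlinear diffusion, and we show that this diffusion nearly maximises entropy at its level in a time independent of $N$. Several ingredients are adapted from earlier work. The ratio $\Delta W/|\nabla W|^2$ is the configurational inverse temperature, which goes back to Rugh \cite{Rugh}. Geodesic motion on level sets is used in molecular simulation in \cite{NVU}. Diffusions whose drift is adjusted to conserve an energy appear in \cite{CPR}, and nonlinear diffusions appear as transient limits in \cite{Jourdain}. The use of entropy production with negligible boundary terms follows Holley \cite{Holley}.

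Section~\ref{sec:pdmp} defines the samplers and explains the averaging informally. Section~\ref{sec:fluid} states the volume law and its consequences. Section~\ref{sec:comparison} contains the comparison with other methods, and Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendices~\ref{app:interval}--\ref{app:separation}.

\subsection{Setting for the fluid limit}

Let $\T=\R/2\pi\mathbb Z$ and let $\Vol$ be the uniform probability measure on $\T^N$. The target is
\[
\Pi^\varepsilon(\dif x)\propto\exp(-\varepsilon^{-1}U(x))\Vol(\dif x).
\]
The potential is built in three stages:
\begin{equation}\label{eq:model}
\Psi(x)=\sum_{A\in\mathcal A}\psi_A(x_A)\in\R^q,\qquad W(x)=N\,F(\Psi(x)/N),\qquad U=G(W).
\end{equation}
Here $\mathcal A$ is a family of non-empty subsets of $\{1,\dots,N\}$, and $G$ is a $C^1$ function with $G'>0$ on the range of $W$. The objects $\mathcal A,\psi_A,G,\varepsilon$ may depend on $N$. Thus $U$ has the same level sets as $W$, and $W$ is of order $N$. We measure progress by the log-volume
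\[
\Lambda(x)=\log\Vol\{y:U(y)\le U(x)\},
\]
and we count time in units of $N$ refreshments.

\subsection{Problem setup}

\begin{assumption}\label{ass:model}
The following hold with $q$, $D$, $F$ and $Q$ independent of $N$.
\begin{enumerate}
\item[(i)] (Locality.) Each $A\in\mathcal A$ has at most $D$ elements, and each index lies in at most $D$ of these sets. The $\psi_A$ are smooth, and their partial derivatives of orders $0$ to $3$ are bounded by $D$.
\item[(ii)] (Hyperfiniteness.) For every $\eta>0$ there is $k_\eta$ with the following property. For every $N$, the indices can be partitioned into a set $\Sigma$ with $|\Sigma|\le\eta N$ and blocks of size at most $k_\eta$, so that no $A\in\mathcal A$ meets two blocks.
\item[(iii)] (No plateaus.) $\displaystyle\lim_{\delta\to0}\ \sup_{N,\ i\le N,\ |\theta|=1}\Vol\{|\theta^\top\partial_i\Psi|\le\delta\}=0$.
\item[(iv)] (Quasi-convexity.) $\Psi/N$ takes values in a compact convex set $Q\subset\R^q$. The function $F$ is smooth near $Q$, its gradient does not vanish on $Q$, and its sublevel sets in $Q$ are convex.
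\end{enumerate}
\end{assumption}

Condition (ii) holds for finite-range interactions on subsets of $\mathbb Z^d$ and for planar graphs of bounded degree \cite{Lipton}. Taking $q=1$ and $F,G$ equal to the identity gives Markov random fields. An example is the frustrated XY model $U=-\sum_{i\sim j}\cos(x_i-x_j-a_{ij})$ on a box in $\mathbb Z^d$, with arbitrary phases $a_{ij}$. Nonlinear $F$ or $G$ couples all coordinates. This covers ratios of positive statistics, soft maxima of several statistics, and potentials such as $N\log(1+\Psi/N)$, which arise when a global precision parameter is integrated out. Condition (iv) concerns only the $q$ statistics and imposes no convexity in $x$.

Put $\omega(x)=\varepsilon^{-1}G'(W(x))$, and let $\underline\omega$ and $\overline\omega$ be its minimum and maximum.

\begin{assumption}\label{ass:regime}
For some fixed $\alpha>0$, the refreshment rate satisfies $N^\alpha\le\rho\le N^{1/2-\alpha}$. Moreover $\underline\omega\rho^2/N\to\infty$ as $N\to\infty$.
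\end{assumption}

When $U=W$ the last condition reads $\varepsilon=o(\rho^2/N)$. There is no lower bound on $\varepsilon$.

\section{Piecewise deterministic Markov processes}\label{sec:pdmp}

\subsection{The samplers and their generators}

Write $n(x)=\nabla W(x)/|\nabla W(x)|$, with an arbitrary unit vector at critical points. The Bouncy Particle Sampler $(X(t),V(t))\in\T^N\times\R^N$ has generator
\begin{align*}
\mathcal Lf(x,v)={}&v^\top\nabla_xf(x,v)+\omega(x)\bigl(v^\top\nabla W(x)\bigr)_+\bigl[f(x,v-2n(x)n(x)^\top v)-f(x,v)\bigr]\\
&+\rho\bigl[\E f(x,\xi)-f(x,v)\bigr],\qquad \xi\sim\mathcal N(0,I_N).
\end{align*}
The bounce rate is the usual $\varepsilon^{-1}(v^\top\nabla U)_+$. Let $0=T_0<T_1<\cdots$ be the refreshment times, so that the initial velocity is a fresh Gaussian vector. We write $X_k=X(T_k)$.

Two other samplers appear in Section~\ref{sec:comparison}, both without refreshment. The Zig-Zag Sampler has $v\in\{-1,1\}^N$ and reverses $v_i$ at rate $\varepsilon^{-1}(v_i\partial_iU)_+$. The Coordinate Sampler moves one coordinate at unit speed and has event rate $\varepsilon^{-1}(v^\top\nabla U)_+$. At an event it picks coordinate $i$ with probability proportional to $|\partial_iU|$ and sends it downhill.

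\subsection{Averaging over level sets}

This subsection is heuristic. There are three time scales, counted in refreshments:
\[
\begin{array}{c|c|c}
\textbf{normal velocity}&\textbf{position within the level set}&\textbf{level}\\ \hline
\ll1&\rho^2&N
\end{array}
\]
After a refreshment, the normal velocity $\zeta=\xi^\top n(x)$ is standard normal. If it points uphill, it is reflected at once. The particle then flies until it is tangent to a level set. The second derivative of $W$ along the flight is $\xi^\top\nabla^2W\xi\approx\Delta W$. If this is positive, the flight lowers $W$ by
\[
\frac{\zeta^2}{2b},\qquad b=\frac{\Delta W}{|\nabla W|^2}.
\]
For the rest of the interval the particle snaps, and the reflections add up to a force $-b\nabla W$. The position therefore takes one Euler step, of size about $\rho^{-2}$, of a Langevin diffusion at inverse temperature $b$. The target temperature does not appear.

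Since $\rho^2\ll N$, the position has time to spread over the level set before $W/N$ changes. For a uniformly spread position, the divergence theorem suggests $\dif\Lambda/\dif W\approx b$. The factors $b$ cancel, and each refreshment lowers $\Lambda$ by $\zeta^2/2$, which has mean $1/2$.

\subsection{Computational cost}

As in \cite{ABKR}, we measure cost by the number of events. The next bound is proved in Appendix~\ref{app:interval}.

\begin{proposition}\label{prop:cost}
Under Assumptions~\ref{ass:model} and~\ref{ass:regime}, from any position, the expected number of bounces between two consecutive refreshments is at most $C(\overline\omega N)^{1/2}/\rho$.
\end{proposition}

The bounce rate never exceeds $C\overline\omega\sqrt N|v|$. So if $\overline\omega$ is polynomial in $N$, even thinning with a constant bound simulates $O(N)$ refreshments with polynomially many gradient evaluations.

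\section{Fluid limit of the Bouncy Particle Sampler}\label{sec:fluid}

Assumptions~\ref{ass:model} and~\ref{ass:regime} are in force throughout this section, and all limits are taken as $N\to\infty$. The proofs are in Appendix~\ref{app:main}.

\subsection{The volume law}

\begin{theorem}\label{thm:volume}
Let $t>0$.
\begin{enumerate}
\item[(i)] If $X_0$ is uniform on $\T^N$, then in probability
\[
\max_{0\le k\le tN}\ \frac1N\Bigl|\Lambda(X_k)+\frac k2\Bigr|\longrightarrow0.
\]
\item[(ii)] Suppose that $X_0$ is deterministic and $|\nabla W(X_0)|^2\ge\delta N$ for a fixed $\delta>0$. Put $k_0=\lceil\rho\sqrt N\rceil=o(N)$. Then in probability
\[
\max_{k_0\le k\le tN}\ \frac1N\Bigl|\Lambda(X_k)-\Lambda(X_{k_0})+\frac{k-k_0}2\Bigr|\longrightarrow0.
\]
\end{enumerate}
\end{theorem}

The second feature of nested sampling is that the current point is uniform below its level. This also holds to leading exponential order. For $A\subset\T^N$, let $A^{(\gamma)}$ be the set of points within Euclidean distance $\gamma\sqrt N$ of $A$.

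\begin{theorem}\label{thm:spread}
Let $X_0$ be uniform and let $t,\gamma>0$. If $A_N$ are deterministic Borel sets with $\Vol(A_N^{(\gamma)})\le\exp(-(t/2+\gamma)N)$, then $\P(X_{\lfloor tN\rfloor}\in A_N)\to0$.
\end{theorem}

\begin{remark}
The total uphill movement of $W$ during $tN$ refreshments is $o(N)$; see \eqref{eq:budget}. A few coordinates can nevertheless climb a barrier while the others descend slightly. The motion along level sets produced by snapping gives the sampler time to do this.
\end{remark}

\subsection{Reaching the global minimum}

Let $L\ge1$ be the bound on $W$ and its derivatives in \eqref{eq:regular}. Define
\[
\mathsf L_\gamma=\{x:W(x)\le\min W+\gamma N\},\qquad n_\gamma=\inf\{k:X_k\in\mathsf L_\gamma\}.
\]
This sublevel set of $U$ is the per-coordinate analogue of the high-probability region of \cite{ABKR}.

\begin{corollary}\label{cor:descent}
Let $\gamma\in(0,1]$. For both kinds of start in Theorem~\ref{thm:volume},
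\[
\P\bigl(n_\gamma\le N\log(5L/\gamma)\bigr)\longrightarrow1.
\]
For the uniform start, $n_\gamma=-2\log\Vol(\mathsf L_\gamma)+o_\P(N)$.
\end{corollary}

\begin{remark}[Computational cost]
For $U=W$, Proposition~\ref{prop:cost} bounds the expected number of events during these refreshments by $C\varepsilon^{-1/2}N^{3/2}\rho^{-1}\log(5L/\gamma)$. The factor $\varepsilon^{-1/2}$ is the one found in \cite{ABKR} for convex potentials. No factor of the form $\exp(c/\varepsilon)$ appears.
\end{remark}

\subsection{Normalising constants}

Let $Z(\beta)=\int\exp(-\beta U)\,\dif\Vol$.

\begin{corollary}\label{cor:evidence}
Let $X_0$ be uniform and $t>0$. Uniformly over $\beta\ge0$ with $\beta(\max U-\min U)\le tN/2$,
\[
\log Z(\beta)=\max_{0\le k\le tN}\Bigl\{-\frac k2-\beta U(X_k)\Bigr\}+o_\P(N).
\]
\end{corollary}

No smoothness of $\beta\mapsto N^{-1}\log Z(\beta)$ in the limit is needed, so the formula remains valid across first-order transitions.

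\section{Comparison with cooling schedules and with the Zig-Zag family}\label{sec:comparison}

Let $u(y)=3\cos^2y-4\cos^3y-3/2$. This function has mean zero on $\T$, a global minimum at $0$, and two further local minima at $\pm\pi/2$. Put
\begin{equation}\label{eq:threespin}
m(x)=\frac1N\sum_{i=1}^Nu(x_i),\qquad U(x)=Nm(x)^3+m(x).
\end{equation}
Up to the bounded term $m$, this is the mean-field three-spin potential $N^{-2}\sum_{i,j,l}u(x_i)u(x_j)u(x_l)$. It has $3^N$ local minima. It is of the form \eqref{eq:model} with $W=\Psi=Nm$ and $G(w)=w^3/N^2+w/N$.

By \emph{Langevin annealing} we mean a solution of
\begin{equation}\label{eq:anneal}
\dif\tilde X(t)=-\beta_t\nabla U(\tilde X(t))\,\dif t+\sqrt2\,\dif B(t).
\end{equation}
A \emph{cooling schedule} is any finite, non-negative, non-decreasing adapted process $\beta_t$. It may depend on $N$ and on the past trajectory, and it may be constant. The following theorem is proved in Appendix~\ref{app:separation}.

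\begin{theorem}\label{thm:separation}
Consider \eqref{eq:threespin} with $\gamma=1/50$, and start each process from a uniform position. There are $c,C>0$ such that each of the following holds with probability tending to one.
\begin{enumerate}
\item[(i)] The Bouncy Particle Sampler with $\varepsilon=N^{-2}$ and $N^\alpha\le\rho\le N^{1/2-\alpha}$ enters $\mathsf L_\gamma$ within $CN$ refreshments. The expected number of events during these refreshments is $O(N^{5/2}/\rho)$.
\item[(ii)] Langevin annealing does not enter $\mathsf L_\gamma$ before time $\exp(cN^{1/3})$. The convergence of the probability is uniform over cooling schedules.
\item[(iii)] The Zig-Zag and Coordinate Samplers with $\varepsilon=N^{-2}$ do not enter $\mathsf L_\gamma$ during their first $\exp(cN^2)$ events.
\end{enumerate}
\end{theorem}

To leave the disordered region $m\approx0$, annealing must become very cold. It is then too cold for single coordinates to leave their local wells. The Bouncy Particle Sampler is unaffected because its limit depends only on the level sets.

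\begin{remark}\label{rem:tempered}
In this model the sampler does not follow the tempered distributions $\Pi_\beta\propto\exp(-\beta U)\Vol$. Fix a small $a>0$ and let $A=\{-2a\le m\le-a\}$. By Theorem~\ref{thm:volume} and Cram\'er's theorem, the sampler spends order $N$ refreshments in $A$. For large $N$ we have $\Vol(A)\le\exp(-ca^2N)$ and $U\ge-9a^3N$ on $A$. The sets $\{m\le0\}$ and $\{m\le-1\}$ give
\[
Z(\beta)\ge\max\{1/3,\exp((\beta-C)N)\}\ge\tfrac13\exp(9a^3(\beta-C)N).
\]
Hence $\sup_{\beta\ge0}\Pi_\beta(A)\le3\exp(-(ca^2-9Ca^3)N)$, which is exponentially small. This is an instance of non-equivalence of ensembles \cite{Ellis}.
\end{remark}

\section{Discussion}\label{sec:discussion}

For convex potentials in fixed dimension, \cite{ABKR} shows that it pays to suppress snapping. On the targets considered here, snapping is what carries the sampler to the global minimum, and Theorem~\ref{thm:separation} reverses the ranking of the Bouncy Particle and Coordinate Samplers. This also suggests caution in tuning. The choice $\rho=\varepsilon^{-1/4}$ of \cite{ABKR} leaves our range when $\varepsilon$ is very small, and its limit in the convex case is a normalised gradient flow.

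The results have several limitations. They are asymptotic, we give no rate, and the dimension needed may be very large when $\gamma$ is small. They are accurate to $o(N)$ on the logarithmic scale and do not give mixing in total variation. Compactness of the torus is used for uniform bounds, and we have not treated $\R^N$. On a hyperfinite graph the same volumes could be approximated by cutting the graph into blocks; the sampler obtains them from gradients alone, with no knowledge of the blocks or of \eqref{eq:model}. Theorem~\ref{thm:separation}(ii) concerns \eqref{eq:anneal} and does not cover reheating, replica exchange, or annealing of a transformed potential.

We leave open the case of constant $\rho$, the boundary case $\rho\asymp\sqrt N$, and the Forward Event-Chain Sampler. In the last two cases we expect the position and the level to move on the same time scale, and the volume law to fail.

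\appendix

\section{Estimates between two refreshments}\label{app:interval}

Assumptions~\ref{ass:model} and~\ref{ass:regime} hold in Appendices~\ref{app:interval}--\ref{app:main}. Constants and error terms may depend on the fixed parameters of a statement. They are uniform in the starting point, and constants do not depend on $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le(\log N)^CB$ w.o.p.\ for some $C$. Such bounds hold simultaneously over polynomially many steps. Paths are lifted to $\R^N$ when we subtract them. Put
\[
r=\rho^{-1}+\rho N^{-1/2}\le2N^{-\alpha}.
\]

By locality and the chain rule there is $L\ge1$ such that $f=W$, and $f=\theta^\top\Psi$ with $|\theta|\le1$, satisfy for all $i$
\begin{equation}\label{eq:regular}
|f|\le LN,\qquad|\partial_if|\le L,\qquad\sum_j|\partial_i\partial_jf|\le L,\qquad\sum_{j,l}|\partial_i\partial_j\partial_lf|\le L.
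\end{equation}
In particular $\nabla^2f$ has operator norm at most $L$. The vector
\[
\Phi=N^{-1}\bigl(\Psi_a,\ \Delta\Psi_a,\ \nabla\Psi_a^\top\nabla\Psi_{a'}\bigr)_{a,a'\le q}
\]
is bounded and $CN^{-1/2}$-Lipschitz. For a probability measure $\mu$ on $\T^N$, let $m(\mu)=\mu(\Psi)/N$ and $W_\mu=\nabla F(m(\mu))^\top\Psi$, and define
\[
e(\mu)=F(m(\mu)),\quad g(\mu)=\frac{\mu(|\nabla W_\mu|^2)}N,\quad\ell(\mu)=\frac{\mu(\Delta W_\mu)}N,\quad b=\frac{\ell_+}g,\quad\theta=b\,\nabla F(m).
\]
The quantities $e,g,\ell$ are bounded Lipschitz functions of $\mu(\Phi)$. So are $b$ and $\theta$ on $\{g\ge\delta\}$, for each $\delta>0$. We identify a point with its Dirac mass. Then $e(x)=W(x)/N$, $g(x)=|\nabla W(x)|^2/N$ and $\ell(x)=\Delta W(x)/N+O(1/N)$.

In the rest of this appendix the sampler starts from $(x,\xi)$ with $\xi\sim\mathcal N(0,I_N)$ and is not refreshed. Let $\tau$ be an independent exponential time of rate $\rho$. Put $\zeta=\xi^\top n(x)$ and
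\[
\lambda_t=V(t)^\top\nabla W(X(t)),\qquad a_t=V(t)^\top\nabla^2W(X(t))V(t),\qquad J^\pm=\int_0^\tau(\lambda_t)_\pm\,\dif t.
\]
Let $K_t$ be the sum of $2\lambda_{t'-}$ over the bounce times $t'\le t$. A bounce changes the sign of $\lambda$ and preserves $|V|$. Hence $|\lambda_t|$ is continuous, $|a_t|\le L|\xi|^2$, and
\begin{equation}\label{eq:impulse}
\lambda_t=\lambda_0+\int_0^ta_{t'}\,\dif t'-K_t,\qquad V(t)=\xi-\int_0^tp_{t'}\,\dif K_{t'},\qquad p_t=\frac{\nabla W(X(t))}{|\nabla W(X(t))|^2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:cost}}

Since $|\lambda_t|\le|\lambda_0|+L|\xi|^2t$, equation \eqref{eq:impulse} gives $\E K_\tau\le2L\sqrt N+2LN/\rho\le4LN/\rho$. By compensation, $\E K_\tau=2\E\int_0^\tau\omega(X(t))(\lambda_t)_+^2\,\dif t$. The expected number of bounces is $\E\int_0^\tau\omega(X(t))(\lambda_t)_+\dif t$. By the Cauchy--Schwarz inequality this is at most $(\overline\omega/\rho)^{1/2}(2LN/\rho)^{1/2}$. \qed

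\medskip
The same inequality shows that, uniformly over all $x$,
\begin{equation}\label{eq:uphill}
\E J^+\le\Bigl(\frac{2LN}{\underline\omega\rho^2}\Bigr)^{1/2}\longrightarrow0.
\end{equation}

\subsection{Displacement and descent}

Let $t_*=\rho^{-1}\log^2N$, so that $\tau\le t_*$ w.o.p.

\begin{lemma}\label{lem:step}
Fix $\delta>0$ and suppose $g(x)\ge\delta$. Then, uniformly in $t\le t_*$,
\[
(\lambda_t)_+\prec\sqrt N,\qquad a_t-N\ell(x)\prec\frac N\rho,\qquad X(t)-x-t\xi+\frac{t^2}2b(x)\nabla W(x)\prec\frac{\sqrt N\,r}{\rho^2}.
\]
\end{lemma}

\begin{proof}
W.o.p.\ we have $|\xi|^2\le2N$, $\|\xi\|_\infty\le\log N$ and $|\lambda_0|\le L\sqrt N\log N$. After diagonalising the Hessian, Bernstein's inequality gives $a_0-\Delta W(x)\prec\sqrt N$. Condition on such a $\xi$.

Put $z_t=\lambda_t/\sqrt N$. For large $N$ we have $\omega\ge1$, so the drift of $\exp(z_t)$ is at most
\[
\sqrt N\bigl[2L\exp(z_t)-2(z_t)_+\sinh z_t\bigr]\le C\sqrt N.
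\]
By optional stopping, $z$ reaches $\log^2N$ before $t_*$ with probability at most $(N^L+C\sqrt Nt_*)\exp(-\log^2N)$. This proves the first bound.

Evaluate \eqref{eq:impulse} at time $t$, and also at the last bounce before $t$, where $\lambda$ has just changed sign. Since $K\ge0$, we obtain
\begin{equation}\label{eq:skorokhod}
\Bigl(\int_0^ta\Bigr)_+-O_\prec(\sqrt N)\ \le\ K_t\ \le\ \sup_{t'\le t}\int_0^{t'}a+O_\prec(\sqrt N).
\end{equation}
In particular $K_t\prec N/\rho$. Also $|X(t)-x|\le|\xi|t_*\prec\sqrt N/\rho$. Hence $|\nabla W(X(t))|^2\ge\delta N/2$, and so $\|p_t\|_\infty\le C/N$ and $p_t-p_0\prec N^{-1/2}\rho^{-1}$.

Equation \eqref{eq:impulse} now gives $\|V(t)-\xi\|_\infty\prec1/\rho$. Therefore $\|V(t)\|_\infty\prec1$ and $\|X(t)-x\|_\infty\prec1/\rho$. By \eqref{eq:regular},
\[
|a_t-a_0|\le LN\bigl(\|X(t)-x\|_\infty\|V(t)\|_\infty^2+\|V(t)-\xi\|_\infty\|V(t)+\xi\|_\infty\bigr)\prec N/\rho.
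\]
This proves the second bound, as $\sqrt N\le N/\rho$.

Insert it in \eqref{eq:skorokhod}. Since $\sqrt N+N/\rho^2=Nr/\rho$, we get $K_t=tN\ell(x)_++O_\prec(Nr/\rho)$. Consequently
\[
V(t)=\xi-p_0K_t+O_\prec(\sqrt N/\rho^2)=\xi-t\,b(x)\nabla W(x)+O_\prec(\sqrt N\,r/\rho).
\]
Integration in $t$ gives the third bound.
\end{proof}

\begin{lemma}\label{lem:descent}
Fix $\delta,\eta>0$. Uniformly over $x$ with $g(x)\ge\delta$,
\[
\E\bigl|b(x)J^--\zeta^2/2\bigr|\le17\eta\,\E J^-+o(1).
\]
\end{lemma}

\begin{proof}
Write $b,g,\ell$ for the values at $x$, and note that $\lambda_0=\zeta\sqrt{gN}$. All variables below are bounded by polynomials in $N$, $|\xi|$ and $\tau$. So the exceptional events of Lemma~\ref{lem:step}, and the event $\tau>t_*$, contribute $o(1)$ to their expectations.

\emph{Case $b\ge\eta$.} Then $\ell\ge\eta\delta$, so w.o.p.\ $a_t=(1+o(1))N\ell>0$ on $[0,\tau]$. The function $\lambda_t^2$ is continuous with derivative $2a_t\lambda_t$. Integrating and dividing by $2Ng$ gives
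\begin{equation}\label{eq:balance}
(1+o(1))\,bJ^-=\frac{\zeta^2}2-\frac{\lambda_\tau^2}{2Ng}+(1+o(1))\,bJ^+.
\end{equation}
By \eqref{eq:uphill} this implies $\E J^-\le C$. As $\tau$ is an independent exponential time, $\E|\lambda_\tau|=\rho\,\E(J^++J^-)\le C\rho$. Because $\lambda$ increases between bounces, the first bound of Lemma~\ref{lem:step} also gives $\lambda_\tau\prec\sqrt N$. Thus $\E\lambda_\tau^2\le(\log N)^C\rho\sqrt N=o(N)$. Now \eqref{eq:balance} yields $\E|bJ^--\zeta^2/2|=o(1)$.

\emph{Case $b<\eta$.} Then w.o.p.\ $a_t\le2\eta gN$ on $[0,\tau]$. If $\zeta\le-1$, equation \eqref{eq:impulse} gives $\lambda_t\le-\sqrt{gN}+2\eta gNt$. If also $\tau\ge(2\eta\sqrt{gN})^{-1}$, it follows that $J^-\ge1/(4\eta)$. The condition on $\tau$ has probability $1-o(1)$, and $\P(\zeta\le-1)>1/8$. So $\E J^-\ge1/(32\eta)$ for large $N$, and
\[
\E|bJ^--\zeta^2/2|\le\eta\,\E J^-+1/2\le17\eta\,\E J^-.\qedhere
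\]
\end{proof}

\section{Entropy at a given level}\label{app:entropy}

Let $\Ent(\mu)=N^{-1}\KL(\mu\,|\Vol)$ and $I(\mu\,|\,\pi)=\mu(|\nabla\log(\dif\mu/\dif\pi)|^2)$. Define
\[
s(E)=\sup\{-\Ent(\nu):e(\nu)\le E\}\in[-\infty,0].
\]
This function is non-decreasing and depends on $N$. It need not be concave. We use two standard entropy inequalities. For bounded $f$ and a partition $A_1,\dots,A_p$ of $\T^N$,
\begin{equation}\label{eq:entropyineq}
N\Ent(\mu)\ge\mu(f)-\log\Vol(\exp f),\qquad N\Ent(\mu)\ge-\sum_{i=1}^p\mu(A_i)\log\Vol(A_i)-\log p.
\end{equation}

\subsection{Static estimates}

\begin{lemma}\label{lem:plateau}
For every $M\ge0$ there is $\kappa_M>0$ such that $\Ent(\mu)\le M$ implies $g(\mu)\ge2\kappa_M$.
\end{lemma}

\begin{proof}
Each $\partial_i\Psi$ depends on at most $D^2$ coordinates, and each coordinate affects at most $D^2$ of these functions. A greedy choice gives a set $\mathcal J$ of at least $N/D^4$ indices for which they are independent under $\Vol$. By Assumption~\ref{ass:model}(iii) there is $R$ such that
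\[
\Vol\bigl(\exp(-R(\theta^\top\partial_i\Psi)^2)\bigr)\le\exp(-D^4(M+1))
\]
for all $i$ and all unit vectors $\theta$. Apply \eqref{eq:entropyineq} to $f=-R\sum_{i\in\mathcal J}(\theta^\top\partial_i\Psi)^2$. This gives $\mu(|\nabla(\theta^\top\Psi)|^2)\ge N/R$. Finally, $|\nabla F|$ is bounded below on $Q$.
\end{proof}

\begin{lemma}\label{lem:deform}
For every $M\ge0$ there are $h_M\in(0,1]$ and $C_M$ with the following properties.
\begin{enumerate}
\item[(i)] If $\Ent(\mu)\le M$ and $|h|\le h_M$, then $s(e(\mu)+h)\ge-\Ent(\mu)+b(\mu)h-C_Mh^2$.
\item[(ii)] If $s(E)\ge-M$, then $s$ is finite and $C_M$-Lipschitz on $[E-h_M,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For small $|y|$, the map $x\mapsto x+y\nabla W_\mu(x)$ is a diffeomorphism of $\T^N$. Let $\mu^y$ be the image of $\mu$. Change of variables and \eqref{eq:regular} give
\[
\Ent(\mu^y)=\Ent(\mu)-N^{-1}\mu\bigl(\log\det(I_N+y\nabla^2W_\mu)\bigr)\le\Ent(\mu)-y\ell+Cy^2
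\]
and $e(\mu^y)\le e(\mu)+yg+Cy^2$, where $g,\ell$ are evaluated at $\mu$. Since $g\ge2\kappa_M$, we may take $y=h/g-C'h^2$ with $C'$ so large that $e(\mu^y)\le e(\mu)+h$ for small $|h|$. This proves (i) with $\ell/g$ in place of $b$. The two differ only if $\ell<0$, in which case $b=0$. Then (i) follows for $h\le0$ from what we proved, and for $h\ge0$ from the definition of $s$.

(ii) Suppose $s(E')\ge-M-1$. Apply (i), with $M+2$, to nearly optimal measures for $s(E')$. As $b$ is bounded on these measures, we obtain $s(E')-Ch\le s(E'-h)\le s(E')$ for $0\le h\le h_0$, where $C$ and $h_0$ depend only on $M$. If $Ch_0\le1$, this applies to every $E'\ge E-h_0$. Now decrease $h_M$ and increase $C_M$.
\end{proof}

\begin{lemma}\label{lem:volume}
For all $E$ we have $\log\Vol\{W\le NE\}\le Ns(E)$. For each $M$, equality holds up to $o(N)$, uniformly over $E$ with $s(E)\ge-M$.
\end{lemma}

\begin{proof}
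Let $A=\{W\le NE\}$. If $\Vol(A)>0$, the uniform measure $\nu$ on $A$ has $e(\nu)\le E$ by quasi-convexity. This gives the inequality.

For the converse fix $0<h\le h_M$. By Lemma~\ref{lem:deform}(ii) there is $\mu$ with $e(\mu)\le E-h$ and $\Ent(\mu)\le-s(E)+(C_M+1)h$. Take a partition as in Assumption~\ref{ass:model}(ii). Let $\tilde\mu$ be the product of the block marginals of $\mu$ and the uniform measure on the coordinates in $\Sigma$. Relative entropy with respect to a product measure is superadditive, so $\Ent(\tilde\mu)\le\Ent(\mu)$.

Only the terms of $\Psi$ that meet $\Sigma$ can have different means under $\mu$ and $\tilde\mu$. Hence $e(\tilde\mu)\le E-h/2$ if $\eta$ is small enough. By the Efron--Stein inequality over the blocks, $\Psi/N$ has variance $O(1/N)$ under $\tilde\mu$. So $\tilde\mu(A)\to1$, and \eqref{eq:entropyineq} gives $N^{-1}\log\Vol(A)\ge s(E)-(C_M+1)h-o(1)$. Let $h\to0$.
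\end{proof}

For $\theta\in\R^q$, let $\pi_\theta\propto\exp(-\theta^\top\Psi)\Vol$. We recall three facts about the logarithmic Sobolev inequality $\KL(\cdot\,|\,\pi)\le CI(\cdot\,|\,\pi)$; see \cite[Chapter~5]{BGL}. It holds for the uniform measure on $\T$. It passes to products with the largest of the constants. Multiplying the density by $\exp f$ multiplies the constant by at most $\exp(\sup f-\inf f)$.

\begin{lemma}\label{lem:lsi}
For all $R,\eta>0$ there is $C_{R,\eta}$ such that, for $|\theta|\le R$ and $\mu$ with a smooth positive density,
\[
\KL(\mu\,|\,\pi_\theta)\le C_{R,\eta}\,I(\mu\,|\,\pi_\theta)+\eta N.
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi_\theta$, and take a partition with $|\Sigma|\le\eta'N$. Given $x_\Sigma$, the measure $\pi$ is a product over blocks. The log-density of each factor has oscillation at most $CRk_{\eta'}$. So the conditional measures satisfy a logarithmic Sobolev inequality with a constant $C'=C'(R,\eta')$. The chain rule gives
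\[
\KL(\mu\,|\,\pi)\le\KL(\mu_\Sigma\,|\,\pi_\Sigma)+C'I(\mu\,|\,\pi),
\]
where the subscript denotes the marginal.

Changing $x_\Sigma$ changes $\theta^\top\Psi$ by at most $CR|\Sigma|$, so $\pi_\Sigma$ has density at least $\exp(-CR|\Sigma|)$. The inequality for the uniform measure and Jensen's inequality then give
\[
\KL(\mu_\Sigma\,|\,\pi_\Sigma)\le C\mu(|\nabla_\Sigma\log\mu|^2)+CR|\Sigma|\le2CI(\mu\,|\,\pi)+C(2R^2L^2+R)|\Sigma|.
\]
Here $C$ does not depend on $\eta'$. Choose $\eta'$ small.
\end{proof}

\subsection{The comparison diffusion}

Consider the nonlinear diffusion
\begin{equation}\label{eq:mv}
\dif Y_t=-\nabla(\theta_t^\top\Psi)(Y_t)\,\dif t+\sqrt2\,\dif B_t,\qquad\theta_t=\theta(\mu_t),\quad\mu_t=\operatorname{Law}(Y_t).
\end{equation}
Since $\ell(\Vol)=0$, one solution is stationary Brownian motion, with $\mu_t=\Vol$ and $\theta_t=0$.

\begin{proposition}\label{prop:flow}
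For every $\delta>0$ there are $\delta_*>0$ and $M_*=M_*(\delta)$ with the following property. If $g(x)\ge\delta$, then \eqref{eq:mv} has a global solution with $Y_0=x$, such that $g(\mu_t)\ge2\delta_*$ for $t\ge0$ and $\Ent(\mu_t)\le M_*$ for $t\ge1$. Moreover, for every $\eta>0$ there is $T=T(\delta,\eta)\ge1$ such that
\[
\mathcal D(t):=\Ent(\mu_t)+s(e(\mu_t))\le\eta\qquad(t\ge T).
\]
\end{proposition}

\begin{proof}
Replace $b$ by $\ell_+/\max\{g,\delta_*\}$, where $\delta_*\le\delta/4$ is chosen below. The drift is then bounded, and Lipschitz in the position and in $\mu_t(\Phi)$. The usual fixed-point argument \cite{Sznitman} gives a global solution. On any interval on which $\theta_t$ is bounded by a constant,
\begin{equation}\label{eq:holder}
|\mu_t(\Phi)-\mu_{t'}(\Phi)|\le CN^{-1/2}\,\E|Y_t-Y_{t'}|\le C|t-t'|^{1/2}\qquad(|t-t'|\le1).
\end{equation}
For $t>0$, parabolic regularity gives a positive density, smooth in space and $C^1$ in time.

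While $g(\mu_t)\ge\delta/2$ we have $|\theta_t|\le C/\delta$. By \eqref{eq:holder} this lasts at least until a time $t_0\in(0,1]$ that depends only on $\delta$. By Girsanov's theorem, $\mu_{t_0}$ has relative entropy at most $CN$ with respect to the law of $x+\sqrt2B_{t_0}$. That law has density at most $\exp(CN)$. So $\Ent(\mu_{t_0})\le M_*$, with $M_*$ depending only on $\delta$. Choose $\delta_*=\min\{\delta/4,\kappa_{M_*}\}$.

While $g(\mu_t)>\delta_*$ the truncation is inactive. The Fokker--Planck equation and integration by parts give
\begin{equation}\label{eq:dissipation}
\frac{\dif}{\dif t}e(\mu_t)=\ell-bg=-\ell_-,\qquad
\frac{\dif}{\dif t}\Ent(\mu_t)=-\frac{I(\mu_t\,|\,\pi_{\theta_t})}N-b\,\frac{\dif}{\dif t}e(\mu_t)=-\frac{I(\mu_t\,|\,\pi_{\theta_t})}N,
\end{equation}
because $b\,\ell_-=0$. Thus $\Ent(\mu_t)\le M_*$ after $t_0$, and Lemma~\ref{lem:plateau} gives $g(\mu_t)\ge2\delta_*$. By continuity the truncation never becomes active. Hence $|\theta_t|\le R$ for all $t$, with $R=R(\delta)$. By \eqref{eq:dissipation} and the monotonicity of $s$, the function $\mathcal D$ is non-increasing.

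Let $e(\nu)\le e(\mu_t)$. Quasi-convexity of $F$ gives $\theta_t^\top(m(\mu_t)-m(\nu))\ge0$. If $\Ent(\nu)<\infty$, then
\begin{align*}
N^{-1}\KL(\mu_t\,|\,\pi_{\theta_t})&\ge N^{-1}\bigl[\KL(\mu_t\,|\,\pi_{\theta_t})-\KL(\nu\,|\,\pi_{\theta_t})\bigr]\\
&=\Ent(\mu_t)-\Ent(\nu)+\theta_t^\top(m(\mu_t)-m(\nu))\ge\Ent(\mu_t)-\Ent(\nu).
\end{align*}
Taking the supremum over $\nu$ shows $N\mathcal D(t)\le\KL(\mu_t\,|\,\pi_{\theta_t})$. If $\mathcal D(T)>\eta$, Lemma~\ref{lem:lsi} therefore gives $I(\mu_t\,|\,\pi_{\theta_t})\ge\eta N/(2C_{R,\eta/2})$ on $[1,T]$. Since $0\le\Ent(\mu_t)\le M_*$ there, \eqref{eq:dissipation} forces $T\le1+2C_{R,\eta/2}M_*/\eta$.
\end{proof}

\section{Proof of the volume law}\label{app:main}

\subsection{Coupling over $O(\rho^2)$ refreshments}

Put $\tau_k=T_{k+1}-T_k$ and $\sigma_k=\sum_{i<k}\tau_i^2/2$.

\begin{proposition}\label{prop:coupling}
Fix $\delta,T>0$. Let $X_0=Y_0$ be either a point with $g\ge\delta$ or uniformly distributed, and let $Y$ be the corresponding solution of \eqref{eq:mv}. There is a coupling in which $Y$ is independent of $(\tau_k)$ and, uniformly in $k\le T\rho^2$,
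\[
|\sigma_k-k\rho^{-2}|+N^{-1/2}|X_k-Y_{\sigma_k}|+|\Phi(X_k)-\mu_{\sigma_k}(\Phi)|\prec r.
\]
\end{proposition}

\begin{proof}
We have $\E\tau_i^2/2=\rho^{-2}$. Truncating the $\tau_i$ at $t_*$ and applying Hoeffding's inequality gives $\sigma_k-k\rho^{-2}\prec1/\rho$.

Take $(Y_0,B)$ independent of $(\tau_k)$, and define $\xi_k$ by $\tau_k\xi_k=\sqrt2(B_{\sigma_{k+1}}-B_{\sigma_k})$. The $\xi_k$ are independent standard Gaussian vectors, independent of $(\tau_k)$ and $Y_0$. Use them as the refreshed velocities, with independent randomness for the bounces.

Since $\theta_t$ is deterministic and bounded, the drift in \eqref{eq:mv} is Lipschitz uniformly in $N$. For $t'\le t\le T+1$, the function $y\mapsto\E[\Phi(Y_t)\mid Y_{t'}=y]$ is therefore $CN^{-1/2}$-Lipschitz. So the martingale $t'\mapsto\E[\Phi(Y_t)\mid Y_{t'}]$ has quadratic variation at most $C/N$. For a deterministic start this gives
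\begin{equation}\label{eq:concentration}
\Phi(Y_t)-\mu_t(\Phi)\prec N^{-1/2}.
\end{equation}
For the uniform start, $Y_t$ is uniform and \eqref{eq:concentration} follows from the bounded differences inequality. By independence, \eqref{eq:concentration} holds at all the times $\sigma_k$.

Let $d_k=N^{-1/2}|X_k-Y_{\sigma_k}|$. Then $|\Phi(X_k)-\mu_{\sigma_k}(\Phi)|\le Cd_k+O_\prec(N^{-1/2})$. Recall that $g(\mu_t)$ is bounded below by a positive constant. As long as $d_k$ is below a small constant, so is $g(X_k)$, and $|\theta(X_k)-\theta_{\sigma_k}|\le Cd_k+O_\prec(N^{-1/2})$. Write $f_\theta=\nabla(\theta^\top\Psi)$, so that $b(x)\nabla W(x)=f_{\theta(x)}(x)$. Lemma~\ref{lem:step} gives
\[
X_{k+1}=X_k+\tau_k\xi_k-\tfrac12\tau_k^2f_{\theta(X_k)}(X_k)+O_\prec(\sqrt N\,r\rho^{-2}).
\]
On $[\sigma_k,\sigma_{k+1}]$ the process $Y$ moves by $O_\prec(\sqrt N/\rho)$, and $\theta_t$ moves by $O_\prec(1/\rho)$ by \eqref{eq:holder}. Hence
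\[
Y_{\sigma_{k+1}}=Y_{\sigma_k}+\tau_k\xi_k-\tfrac12\tau_k^2f_{\theta_{\sigma_k}}(Y_{\sigma_k})+O_\prec(\sqrt N\rho^{-3}).
\]
Subtracting gives $d_{k+1}\le(1+C\tau_k^2)d_k+O_\prec(r\rho^{-2})$. As $d_0=0$ and $\sigma_k\le T+1$ w.o.p., the discrete Gronwall inequality yields $d_k\prec r$. In particular, by induction, $d_k$ stays below the small constant.
\end{proof}

Fix $M\ge0$ and $0<h\le\frac12\min\{h_M,h_{M+2}\}$. Call a point $x$ \emph{$(M,h)$-balanced} if $g(x)\ge\kappa_{M+2}$ and, with $E=e(x)$ and $C'=C_{M+2}+2$,
\begin{equation}\label{eq:balanced}
\frac{s(E)-s(E-h)}h-C'h\ \le\ b(x)\ \le\ \frac{s(E+h)-s(E)}h+C'h.
\end{equation}
Write $E_k=e(X_k)$ and $s_k=s(E_k)$.

\begin{proposition}\label{prop:balanced}
Fix $\delta>0$ and $M,h$ as above. Let $T$ be a sufficiently large constant and $j=\lceil T\rho^2\rceil$. If $g(X_0)\ge\delta$, then w.o.p.\ the following hold for every $k\in[j,2j]$: we have $s_k\ge-M_*(\delta)-1$, and if $s_k\ge-M$ then $X_k$ is $(M,h)$-balanced.
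\end{proposition}

\begin{proof}
Take $T\ge T(\delta,h^2)+1$ and let $\mu=\mu_{\sigma_k}$. By Propositions~\ref{prop:flow} and~\ref{prop:coupling}, w.o.p.
\[
\Ent(\mu)\le M_*(\delta),\qquad0\le\Ent(\mu)+s(e(\mu))\le h^2,\qquad\Phi(X_k)=\mu(\Phi)+o(1).
\]
Lemma~\ref{lem:deform}(ii) gives $s_k=s(e(\mu))+o(1)$, which proves the first claim. If $s_k\ge-M$, then $\Ent(\mu)\le M+2$. Lemmas~\ref{lem:plateau} and~\ref{lem:deform}(i) give $g(\mu)\ge2\kappa_{M+2}$ and
\[
s(e(\mu)\pm h)\ge s(e(\mu))\pm b(\mu)h-(C_{M+2}+1)h^2.
\]
Replacing $\mu$ by $X_k$ changes each term by $o(1)$, again by Lemma~\ref{lem:deform}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:volume}}

We first prove (ii). Let $n=\lfloor tN\rfloor$, and let $J_k^\pm$ and $\zeta_k$ be the variables of Appendix~\ref{app:interval} for the interval $[T_k,T_{k+1})$. The $\zeta_k$ are independent standard normal variables. Put
\[
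M=M_*(\delta)+t/2+2,\qquad\delta_1=\min\{\delta,\kappa_{M+2}\},\qquad b_k=b(X_k).
\]

\emph{Step 1: the total descent.} We have $N(E_{k+1}-E_k)=J_k^+-J_k^-$ and $|E_k|\le L$. With \eqref{eq:uphill}, this gives
\begin{equation}\label{eq:budget}
\E\sum_{k<n}J_k^+=o(N),\qquad\sum_{k<n}J_k^-\le2LN+\sum_{k<n}J_k^+.
\end{equation}
Summing Lemma~\ref{lem:descent} over $k$ shows that, for every $\eta>0$,
\begin{equation}\label{eq:heat}
\E\sum_{k<n}\mathbf 1_{\{g(X_k)\ge\delta_1\}}\bigl|b_kJ_k^--\zeta_k^2/2\bigr|\le34L\eta N+o(N).
\end{equation}
The left side does not depend on $\eta$, so it is $o(N)$.

\emph{Step 2: the sampler stays balanced.} Fix a small $h>0$. Choose $T$ so that Proposition~\ref{prop:balanced} applies with both $\delta$ and $\delta_1$, and let $j=\lceil T\rho^2\rceil$. Let $n'$ be the first $k\ge j$ with $s_k<-M$, or $n$ if that is smaller. Apply the proposition at time $0$ with $\delta$, and at the times $j,2j,\dots$ with $\delta_1$. A balanced point has $g\ge\delta_1$, so each application provides the hypothesis for the next. By the Markov property and a union bound, w.o.p.
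\begin{equation}\label{eq:stays}
s_j\ge-M_*(\delta)-1,\qquad X_k\text{ is $(M,h)$-balanced for }j\le k<n'.
\end{equation}

\emph{Step 3: the change of $s$.} Since $s$ need not be differentiable, we use the averages
\[
s^+(E)=\frac1h\int_E^{E+h}s,\qquad s^-(E)=\frac1h\int_{E-h}^Es.
\]
Their derivatives are the two difference quotients in \eqref{eq:balanced}. By Lemma~\ref{lem:deform}(ii), within distance $h$ of $\{s\ge-M\}$ these derivatives are bounded by $C_M$ and are $2C_M/h$-Lipschitz, and $|s^\pm-s|\le C_Mh$.

We have $|E_{k+1}-E_k|\le L|\xi_k|\tau_k/\sqrt N\prec1/\rho$. By \eqref{eq:budget} the sum of these increments is at most $2L+o_\P(1)$, so the sum of their squares is $o_\P(1)$. Taylor's formula and \eqref{eq:budget} give, uniformly in $j\le l\le n'$,
\[
s^\pm(E_l)-s^\pm(E_j)=-\frac1N\sum_{k=j}^{l-1}(s^\pm)'(E_k)\,J_k^-+o_\P(1).
\]
By \eqref{eq:stays}, $(s^-)'(E_k)-C'h\le b_k\le(s^+)'(E_k)+C'h$. Use $s^+$ for an upper bound and $s^-$ for a lower bound. We obtain
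\[
\Bigl|s_l-s_j+\frac1N\sum_{k=j}^{l-1}b_kJ_k^-\Bigr|\le C''h+o_\P(1),
\]
where $C''=2C_M+2LC'$ does not depend on $h$. By \eqref{eq:heat} we may replace $b_kJ_k^-$ by $\zeta_k^2/2$. By Kolmogorov's inequality we may then replace it by $1/2$. Hence
\begin{equation}\label{eq:law}
\max_{j\le l\le n'}\Bigl|s_l-s_j+\frac{l-j}{2N}\Bigr|\le C''h+o_\P(1).
\end{equation}

\emph{Step 4: conclusion.} Take $h$ with $C''h<1/2$. By \eqref{eq:stays}, \eqref{eq:law} and the choice of $M$, with probability tending to one $s_l>-M$ for all $j\le l\le n'$. On this event $n'=n$, and Lemma~\ref{lem:volume} gives $\Lambda(X_l)=Ns_l+o(N)$ for $j\le l\le n$. For large $N$ we have $j\le k_0$. So the maximum in (ii) is at most $2C''h+o_\P(1)$. As $h$ is arbitrary, (ii) follows.

Now let $X_0$ be uniform. Proposition~\ref{prop:coupling}, with $\mu_t=\Vol$, gives $\Phi(X_k)=\Vol(\Phi)+o(1)$ w.o.p.\ for $k=O(\rho^2)$. In particular $g(X_0)\ge\kappa_0$, so the argument above applies with $\delta=\kappa_0$ after conditioning on $X_0$. Since $s(e(\Vol))=0$, Lemma~\ref{lem:deform}(ii) gives $\max_{k\le j}|s_k|=o_\P(1)$. Together with \eqref{eq:law}, Lemma~\ref{lem:volume} and $j=o(N)$, this proves (i). \qed

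\subsection{Proof of Theorem~\ref{thm:spread}}

Keep the notation above. Fix $\eta\in(0,t/2)$ and put $j'=\lceil(T(\delta_1,\eta)+1)\rho^2\rceil$. By \eqref{eq:stays} and Step 4, $g(X_{n-j'})\ge\delta_1$ with probability tending to one. Start the coupling of Proposition~\ref{prop:coupling} from $X_{n-j'}$. Let $\mu=\mu_{\sigma_{j'}}$, which is the conditional law of $Y_{\sigma_{j'}}$ given this starting point and the refreshment times. The coupling gives
\[
\P(X_n\in A_N)\le\E[p]+o(1),\qquad p=\mu(A_N^{(\gamma)}).
\]
It also gives $s(e(\mu))=s_n+o_\P(1)=-t/2+o_\P(1)$. By Proposition~\ref{prop:flow}, $\Ent(\mu)\le t/2+2\eta$ with probability tending to one.

Let $S=\{W\le Ne(\mu)+N^{3/4}\}$. Then $\mu(S)=1-o(1)$ by \eqref{eq:concentration}. By Lemmas~\ref{lem:deform}(ii) and~\ref{lem:volume}, $\Vol(S)\le\exp(-(t/2-\eta)N)$ with probability tending to one. Apply \eqref{eq:entropyineq} to the partition into $A_N^{(\gamma)}$, $S\setminus A_N^{(\gamma)}$ and the rest:
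\[
t/2+2\eta\ge p\,(t/2+\gamma)+(1-p)(t/2-\eta)-o(1).
\]
Thus $\limsup\E[p]\le3\eta/\gamma$. Let $\eta\to0$. \qed

\subsection{Proofs of Corollaries~\ref{cor:descent} and~\ref{cor:evidence}}

\begin{proof}[Proof of Corollary~\ref{cor:descent}]
Sublevel sets are nested. So $\Lambda(x)<\log\Vol(\mathsf L_\gamma)$ implies $x\in\mathsf L_\gamma$, and $x\in\mathsf L_\gamma$ implies $\Lambda(x)\le\log\Vol(\mathsf L_\gamma)$. By \eqref{eq:regular}, $\mathsf L_\gamma$ contains the cube of half-width $(2\gamma/L)^{1/2}$ around a minimiser. Hence $-2\log\Vol(\mathsf L_\gamma)\le N\log(\pi^2L/(2\gamma))$. Both claims now follow from Theorem~\ref{thm:volume}, using $\pi^2/2<5$ and $\Lambda(X_{k_0})\le0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:evidence}]
Write $U_k=U(X_k)$ and $n=\lfloor tN\rfloor$. For each $k$ we have $Z(\beta)\ge\exp(\Lambda(X_k)-\beta U_k)$. Conversely, if $U_n<U(x)\le U_0$, then $U_{k+1}<U(x)\le U_k$ for some $k<n$. Therefore
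\[
Z(\beta)\le\exp(-\beta U_0)+\sum_{k<n}\exp(\Lambda(X_k)-\beta U_{k+1})+\exp(\Lambda(X_n)-\beta\min U).
\]
Insert Theorem~\ref{thm:volume}(i) in both bounds. By the restriction on $\beta$, the last term is at most $\exp(-\beta U_0+o_\P(N))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

\subsection{The Bouncy Particle Sampler}

Assumption~\ref{ass:model} holds with singletons $A$ and $F$ the identity, since $u'$ has finitely many zeros. We have $1/N\le G'\le C$ on the range of $W$, so $N\le\omega\le CN^2$ and Assumption~\ref{ass:regime} holds. Part (i) follows from Corollary~\ref{cor:descent} and Proposition~\ref{prop:cost}.

\subsection{A necessary barrier crossing}

Write $u(y)=P(\cos y)$, where $P'(z)=6z(1-2z)$ and
\[
P(-1)=\tfrac{11}2,\qquad P(0)=-\tfrac32,\qquad P(\tfrac12)=-\tfrac54,\qquad P(1)=-\tfrac52.
\]
The set $\{1/8\le\cos y\le3/8\}$ consists of two arcs. A \emph{climb} is a passage of one coordinate through one of these arcs, from the end $\cos y=1/8$ to the end $\cos y=3/8$, without leaving the arc. There is $c_1>0$ such that each arc has length at least $c_1$ and $u$ has slope at least $c_1$ in this direction.

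\begin{lemma}\label{lem:climb}
A continuous path that starts with $m>-1$ and enters $\mathsf L_{1/50}$ contains a climb during which $m\le-1$.
\end{lemma}

\begin{proof}
Consider the last time before the entrance at which $m=-1$. We have $u\le-5/4$ where $\cos y\ge0$, and $u\le11/2$ everywhere. So at that time at least $N/27$ coordinates have $\cos x_i<0$. On the other hand, $u\ge\min u+1$ where $\cos y\le1/2$. So at the entrance at most $N/50$ coordinates have $\cos x_i\le1/2$. In between, some coordinate moves from $\cos x_i<0$ to $\cos x_i>1/2$.
\end{proof}

For a uniform start, $m>-1$ initially with probability tending to one.

\subsection{Langevin annealing}

Write $m_t=m(\tilde X(t))$ and $\chi_t=\beta_t(3m_t^2+1/N)$. Then
\[
\dif\tilde X_i=-\chi_t\,u'(\tilde X_i)\,\dif t+\sqrt2\,\dif B_i.
\]
Fix a horizon $T\ge1$.

\emph{Step 1: leaving $m\approx0$ requires $\beta_t\ge N^{1/3}$.} Let $\varrho=c_0N^{-1/3}$, with $c_0$ small. As long as $\beta_t\le N^{1/3}$ and $|m_t|\le\varrho$, we have $\chi_t\le4c_0\varrho$ for large $N$. For $p=1,2,3$ put $f_p=N^{-1}\sum_i\cos(p\tilde X_i)$. Then $m=-3f_1+\frac32f_2-f_3$, and It\^o's formula gives
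\[
\dif f_p=\bigl(-p^2f_p+O(\chi_t)\bigr)\dif t+\dif M_p,\qquad\dif\langle M_p\rangle_t\le18N^{-1}\dif t.
\]
Consider the event that $|f_p(0)|\le c_0\varrho$ and that $M_p$ oscillates by at most $c_0\varrho$ on each interval $[l,l+1]$ with integer $0\le l\le T$, for $p=1,2,3$. By Hoeffding's inequality and the exponential martingale inequality, it fails with probability at most $CT\exp(-cN^{1/3})$, where $c$ depends on $c_0$.

On this event, variation of constants gives $|f_p(t)|\le C_1c_0\varrho$ for as long as the bound on $\chi$ holds and $t\le T$. Here $C_1$ is an absolute constant. Fix $c_0$ so small that this implies $|m_t|\le\varrho/2$. By continuity, $|m|$ cannot reach $\varrho$ before $\beta$ reaches $N^{1/3}$. Since $\beta$ is non-decreasing, on this event
\begin{equation}\label{eq:cold}
t\le T\text{ and }m_t\le-1\quad\Longrightarrow\quad\chi_t\ge N^{1/3}.
\end{equation}

\emph{Step 2: no climb occurs afterwards.} Suppose that \eqref{eq:cold} holds and that the process enters $\mathsf L_{1/50}$ by time $T$. Let coordinate $i$ perform the climb of Lemma~\ref{lem:climb} during $[t_1,t_2]$. The drift opposes the climb, so
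\[
\sqrt2\,|B_i(t_2)-B_i(t_1)|\ge c_1+c_1N^{1/3}(t_2-t_1).
\]
Divide time into intervals of length $N^{-1/3}$. At most $2+N^{1/3}(t_2-t_1)$ of them meet $[t_1,t_2]$, so on one of them $\sqrt2B_i$ oscillates by at least $c_1/2$. By a union bound over coordinates and intervals, this has probability at most $CN^{4/3}T\exp(-cN^{1/3})$.

Neither bound depends on the schedule. Taking $T=\exp(c'N^{1/3})$ with $c'$ small proves (ii).

\subsection{The Zig-Zag and Coordinate Samplers}

Construct each sampler from independent standard exponential clocks, so that an event occurs when the integrated rate reaches the value of the current clock. The Zig-Zag Sampler uses one running clock per coordinate, and the Coordinate Sampler uses one in all. Up to the $n$th event, at most $n+N$ clocks are drawn.

Note that $\partial_iU$ has the sign of $u'(x_i)$. If a coordinate has an event inside one of the arcs, its next motion is downhill. Its event rate is then zero until it has left the arc at the lower end. So a climb uses a single clock. If $m\le-1$ during the climb, the integrated rate is at least $3c_1^2/\varepsilon=3c_1^2N^2$. By Lemma~\ref{lem:climb}, the probability of entering $\mathsf L_{1/50}$ within $n$ events is at most $o(1)+(n+N)\exp(-3c_1^2N^2)$. This proves (iii). \qed

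\end{document}
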